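\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\eps}{\epsilon}
\newcommand{\G}{\widehat{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Reconstruction of Markov Random Fields from Pairs of Samples:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of a Markov random field records which variables interact directly. Bresler, Mossel and Sly proved that a graph with $n$ vertices and degrees at most $d$ can be recovered from $O(d\eps^{-2}\delta^{-4}\log n)$ independent samples, where $\eps$ and $\delta$ measure the non-degeneracy of the field. We give a short proof in which no conditional probability is estimated. The samples are taken in pairs, and each test of a candidate neighborhood gives each pair a score of $-1$, $0$ or $1$. The mean score is exactly zero if the candidate contains the true neighborhood. Otherwise it exceeds $\eps\delta^2$ for some test. One application of Hoeffding's inequality completes the argument.

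The same proof covers both of the original reconstruction theorems, with a smaller constant. Minor variations reduce the number of samples to $O(d\eps^{-2}\delta^{-1}\log n)$, and the running time in the general theorem from $O(n^{2d+1}\log n)$ to $O(n^{d+1}\log n)$.
\end{abstract}

\section{Introduction}

This paper concerns the recovery of the graph of a Markov random field from independent samples. A basic result of Bresler, Mossel and Sly \cite{BMS} is that, for bounded degree, the required number of samples is logarithmic in the number of vertices. Their result allows any finite alphabet, interactions on cliques of any size, hard constraints and long range correlations. Our purpose is to prove it more simply in the same generality.

\subsection{Our Results}

There are two reconstruction theorems in \cite{BMS}, numbered 2 and 3 there, each with its own algorithm and proof. Both proofs approximate all small marginals, discard the assignments that are empirically rare, and bound the error made in dividing one empirical marginal by another.

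We avoid these steps by clearing denominators before looking at the data. A difference of two conditional probabilities, multiplied by the probabilities of the two conditioning events, is the expectation of a bounded function of \emph{two} samples. This is identity \eqref{e:mean} below. The Markov property says when this expectation vanishes, and the non-degeneracy conditions are precisely lower bounds on its three factors.

Theorem~\ref{t:main} is proved in this way. Its case $r=1$ is the main theorem of \cite{BMS}, with running time $O(n^{d+2}\eps^{-2}\delta^{-4}\log n)$. Its case $r=d$ gives their general theorem, which is our Theorem~\ref{t:general}, so no second algorithm is needed. For completeness, Theorem~\ref{t:lower} gives the accompanying $\Omega(d\log n)$ lower bound, with a direct construction in place of the original recursive count of graphs.

Sections~\ref{s:time} and~\ref{s:samples} improve the running time and the sample size. They are not needed for the original results. Finally, the sample size printed in \cite[Theorem 2]{BMS} has a misplaced constant, which makes that statement false for large error exponents. We prove the corrected statement for all exponents; see Remark~\ref{r:constant} and Section~\ref{s:example}.

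\subsection{Related Work}

The closest work is \cite{BMS}, whose proof is the simplest we know of under these hypotheses. From it we keep the search over candidate neighborhoods, the choice of the smallest surviving candidate, and the use of Hoeffding's inequality with a union bound. The table shows the differences. Its first three rows describe the proofs. The last two give the leading term of the sample size, in units of $\eps^{-2}\delta^{-4}\log n$, and the running time, before the improvements of Sections~\ref{s:time} and~\ref{s:samples}.

\begin{center}
\small
\begin{tabular}{|l|c|c|c|}\hline
{\bf Proof} & {\bf \cite[Thm.~2]{BMS}} & {\bf \cite[Thm.~3]{BMS}} & {\bf Here ($r=1$ or $d$)}\\ \hline\hline
Error bound for ratios & needed & needed & none\\ \hline
Cutoff for rare events & needed & needed & none\\ \hline
Selection rule & smallest survivor & min--max score & smallest survivor\\ \hline
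Samples & $\frac{81}{2}(d+2)$ & $\frac{81}{2}(2d+1)$ & $16(d+r+1)$\\ \hline
Time & $n^{d+2}\log n$ & $n^{2d+1}\log n$ & $n^{d+r+1}\log n$\\ \hline
\end{tabular}
\end{center}

Much later work aims at faster algorithms, for example that of Bresler \cite{Bresler} for the Ising model and that of Hamilton, Koehler and Moitra \cite{HKM} and Klivans and Meka \cite{KM} for interactions of bounded order. These results assume bounded potentials and take considerably longer to prove. Neighborhood selection by penalized likelihood is studied in \cite{CT,LCF}, again through estimates on empirical conditional probabilities.

The score we use is of a classical kind. It is the concordance score of Kendall \cite{Kendall} for a $2\times2$ table, and its mean is the determinant of the table. Canonne, Diakonikolas, Kane and Stewart \cite{CDKS} test conditional independence with unbiased estimates of the squares of such determinants. Bresler, Gamarnik and Shah \cite{BGS} learn Ising models from the Glauber dynamics by averaging an indicator times a difference of two spins. A difference of indicators in two independent samples also appears in the guessing game of \cite{HKM}, where it serves to bound mutual information. Our contribution is the observation that such a score fits the hypotheses of \cite{BMS} exactly and gives both of their theorems at once.

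\section{Preliminaries}

Let $V$ be a set of $n$ vertices, let $d\geq1$, and let $\mathcal{G}_d$ consist of the graphs on $V$ with all degrees at most $d$. Fix an alphabet $\A$ of finite size $A\geq 2$. We write $N(v)$ for the set of neighbors of $v$, and $X(S)$ or $x_S$ for the restriction of a configuration to $S$.

\begin{definition}
A random element $X$ of $\A^V$ is a \emph{Markov random field} on $G$ if, whenever $S$ separates two other sets of vertices in $G$, the restrictions of $X$ to these sets are conditionally independent given $X(S)$.
\end{definition}

For $S\subseteq V-\{v\}$, $x\in\A^S$ and $a\in\A$, put
\[
p(x)=P(X(S)=x),\qquad p_v(a|x)=P(X(v)=a\mid X(S)=x),
\]
with $p_v(a|x)=0$ if $p(x)=0$. We use the Markov property only in the form
\begin{equation}\label{e:markov}
p_v(a|x)=p_v(a|x_{N(v)})\qquad\text{if } N(v)\subseteq S \text{ and } p(x)>0.
\end{equation}

An \emph{estimator} $\G$ is a graph-valued function of $k$ independent samples of a Markov random field on an unknown $G\in\mathcal{G}_d$. As in \cite{BMS}, it may use $d$ and the parameters $\eps,\delta\in(0,1)$. Implied constants in running times and error probabilities depend only on $d$ and $A$. Logarithms are natural.

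The one result we quote is Hoeffding's inequality \cite[Theorem 2]{Hoeffding}. If $\overline Z$ is the average of $m$ independent copies of a random variable $Z\in[-1,1]$, then for $t>0$,
\begin{equation}\label{e:hoeffding}
P(\overline Z\geq \E Z+t)\leq e^{-mt^2/2},\qquad P(\overline Z\leq \E Z-t)\leq e^{-mt^2/2}.
\end{equation}

\section{Lower Bound on Sample Complexity}

Following \cite{BMS}, we compare the number of possible data sets with the number of graphs. The restriction $d\leq n^\alpha$ is the one made in their counting lemma.

\begin{theorem}\label{t:lower}
Fix $\alpha<1$ and $c<(1-\alpha)/(2\log A)$. Let $d\leq n^\alpha$ and let $G$ be uniform on $\mathcal{G}_d$. If $k\leq cd\log n$, then every estimator has $P(\G=G)=o(1)$.
\end{theorem}

\begin{proof}
An estimator takes at most $A^{nk}$ values, so $P(\G=G)\leq A^{nk}/|\mathcal{G}_d|$. Fix $d+1$ disjoint sets of $s=\lfloor n/(d+1)\rfloor$ vertices, and join every two of these sets by an arbitrary perfect matching. Distinct choices give distinct graphs in $\mathcal{G}_d$. Hence
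\[
\log|\mathcal{G}_d|\geq\binom{d+1}{2}\log s!\geq\Big(\frac{1-\alpha}{2}-o(1)\Big)nd\log n,
\]
whereas $\log A^{nk}\leq (c\log A)\,nd\log n$.
\end{proof}

\section{Reconstruction}

It suffices to find $N(v)$ for every $v$. A \emph{candidate} for $v$ is a set $U\subseteq V-\{v\}$ with $|U|\leq d$. Call it \emph{complete} if it contains $N(v)$. Thus $N(v)$ is the unique smallest complete candidate.

\begin{definition}
Fix an integer $r\geq1$. A \emph{test} of a candidate $U$ for $v$ consists of a set $W\subseteq V-(U\cup\{v\})$ with $|W|\leq r$, a value $a\in\A$, and two assignments $x,y\in\A^{U\cup W}$ that agree on $U$. The test is a \emph{witness} if
\begin{equation}\label{e:witness}
p(x)>\delta,\qquad p(y)>\delta,\qquad p_v(a|x)-p_v(a|y)>\eps.
\end{equation}
\end{definition}

\subsection{Paired Sample Reconstruction}

For $r=1$ the hypothesis below is that of \cite[Theorem 2]{BMS}. The last inequality of \eqref{e:witness} is written there with an absolute value, which makes no difference since $x$ and $y$ may be exchanged.

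\begin{theorem}\label{t:main}
Suppose that for every vertex, every incomplete candidate has a witness. Then there is an estimator, computable in $O(n^{d+r+1}k)$ operations, with
\begin{equation}\label{e:error}
P(\G\neq G)\leq 2A^{d+2r+1}\,n^{d+r+1}\exp(-k\eps^2\delta^4/16).
\end{equation}
In particular, for any $C_1>0$, the error probability is $O(n^{-C_1})$ with
\[
k=\big\lceil 16(d+r+1+C_1)\,\eps^{-2}\delta^{-4}\log n\big\rceil .
\]
\end{theorem}

\begin{proof}
Fix a test and put $S=U\cup W$. Give two independent samples $X,Y$ the score
\[
Z=\one\{X(S)=x\}\,\one\{Y(S)=y\}\,\big(\one\{X(v)=a\}-\one\{Y(v)=a\}\big).
\]
By independence,
\begin{equation}\label{e:mean}
\E Z=p(x)\,p(y)\,\big(p_v(a|x)-p_v(a|y)\big).
\end{equation}
If $U$ is complete, then $x$ and $y$ agree on $N(v)$, so $\E Z=0$ by \eqref{e:markov}. If the test is a witness, then $\E Z>\tau:=\eps\delta^2$ by \eqref{e:witness}.

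Split the samples into $m=\lfloor k/2\rfloor$ pairs. A test \emph{rejects} its candidate if its average score exceeds $\tau/2$. For each $v$, output a smallest candidate that no test rejects. This output is $N(v)$ provided that
\begin{equation}\label{e:good}
\text{every witness rejects, and no test of a complete candidate rejects.}
\end{equation}
By \eqref{e:hoeffding} with $t=\tau/2$, a given test violates \eqref{e:good} with probability at most $e^{-m\tau^2/8}\leq 2e^{-k\tau^2/16}$. There are at most $n\cdot n^d\cdot n^r$ choices of $(v,U,W)$, and for each at most $A^{1+d+2r}$ choices of $(a,x,y)$. A union bound gives \eqref{e:error}. Each test takes $O(k)$ operations, which gives the running time.
\end{proof}

We use only $r\leq d$, so the dependence of the implied constants on $r$ is absorbed in their dependence on $d$. Surplus samples can be ignored. If the output sets do not form a graph, $\G$ may be defined arbitrarily.

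\begin{remark}\label{r:constant}
The arXiv version of \cite[Theorem 2]{BMS} asserts an error probability of $O(n^{-C_1})$ whenever
\begin{equation}\label{e:printed}
k>\Big(\frac{81(d+2)}{2d\,\eps^2\delta^4}+C_1\Big)d\log n .
\end{equation}
For such $k$, the bound \eqref{e:error} with $r=1$ is $O(n^{-49(d+2)/32})$. This proves the assertion as printed for all $C_1\leq\frac32(d+2)$. It cannot hold for all $C_1$, by Example~\ref{ex:constant}. The tail bound $2\exp(-2k\eps^2\delta^4/81)$ used in \cite{BMS} calls instead for $k\geq\frac{81}{2}(d+2+C_1)\eps^{-2}\delta^{-4}\log n$. Theorem~\ref{t:main} gives this corrected statement for every $C_1$, with $16$ in place of $81/2$.
\end{remark}

\subsection{General Reconstruction}

The hypothesis of \cite[Theorem 3]{BMS} asks that each neighbor of $v$ influence $v$ when the other neighbors are held fixed. In this case the neighbors missing from a candidate supply its witness.

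\begin{theorem}\label{t:general}
Suppose that for every $v$, every $u\in N(v)$ and every $T\subseteq V-(N(v)\cup\{v\})$ with $|T|\leq d$, there are $a\in\A$ and $x,y\in\A^{N(v)\cup T}$, differing only at $u$, such that
\[
p(x)>\delta,\qquad p(y)>\delta,\qquad \big|p_v(a|x_{N(v)})-p_v(a|y_{N(v)})\big|>\eps .
\]
Then Theorem~\ref{t:main} applies with $r=d$. In particular, $k=\lceil64\,d\,\eps^{-2}\delta^{-4}\log n\rceil$ samples determine $G$ with probability $1-o(1)$, in $O(n^{2d+1}k)$ operations.
\end{theorem}

\begin{proof}
Given an incomplete candidate $U$, choose $u\in N(v)-U$ and take $T=U-N(v)$. The resulting $x,y$ are assignments on $U\cup N(v)$ that agree on $U$. By \eqref{e:markov} they form, in one order or the other, a witness with $W=N(v)-U$. For the stated $k$, the bound \eqref{e:error} is at most $2A^{3d+1}n^{1-2d}\leq 2(A^4/n)^d$.
\end{proof}

This completes the proof of the two reconstruction theorems of \cite{BMS}.

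\subsection{An $O(n^{d+1}\log n)$ Algorithm}\label{s:time}

In the last proof the true neighborhood refutes every incomplete candidate, and is itself never refuted. It can therefore be found in one pass, as in the familiar algorithm for finding a universal sink in a directed graph.

\begin{proposition}\label{p:time}
In Theorem~\ref{t:general} the running time can be reduced to $O(n^{d+1}k)$, with the same bound on the error probability.
\end{proposition}

\begin{proof}
List the candidates for $v$ in order of size, and start with $U=\emptyset$. For each subsequent $U'$ on the list, run only the tests of $U$ with $W=U'-U$. If one of them rejects, replace $U$ by $U'$. Output the final $U$. This uses $O(n^d)$ tests per vertex.

Assume \eqref{e:good}. Every candidate listed before $N(v)$ is incomplete, and so has a witness with $W=N(v)-U$. Hence $U$ becomes $N(v)$ when the list reaches $N(v)$, or equals it from the start if $N(v)=\emptyset$. From then on $U$ is complete and is never replaced.
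\end{proof}

\subsection{Reconstruction With $O(d\eps^{-2}\delta^{-1}\log n)$ Samples}\label{s:samples}

The factor $\delta^{-4}$ arises because most pairs score zero. Rejection sampling within blocks removes most of this loss.

\begin{proposition}
In Theorems~\ref{t:main} and~\ref{t:general} and in Proposition~\ref{p:time}, the estimator can be modified so that \eqref{e:error} holds with $\exp(-k\eps^2\delta/288)$ in place of $\exp(-k\eps^2\delta^4/16)$.
\end{proposition}

\begin{proof}
Let $b=\lceil1/\delta\rceil\leq2/\delta$, and split the samples into $m=\lfloor k/(2b)\rfloor$ pairs of blocks of length $b$. Given a test and a pair of blocks, let $X$ be the first sample in the first block with $X(S)=x$, and $Y$ the first sample in the second block with $Y(S)=y$. Put $Z=\one\{X(v)=a\}-\one\{Y(v)=a\}$ if both exist, and $Z=0$ otherwise.

The sample $X$ exists with probability $h(x)=1-(1-p(x))^b$. It exists and has $X(v)=a$ with probability
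\[
\sum_{j=0}^{b-1}(1-p(x))^j\,p(x)\,p_v(a|x)=h(x)\,p_v(a|x).
\]
The same holds for $Y$, so \eqref{e:mean} is valid with $h(x)h(y)$ in place of $p(x)p(y)$. The mean is still zero for a complete candidate. For a witness it exceeds $(1-e^{-1})^2\eps>\eps/3$. The rest of the proof of Theorem~\ref{t:main} applies with $\tau=\eps/3$. Since $m\geq k\delta/4-1$, we have $e^{-m\tau^2/8}\leq2\exp(-k\eps^2\delta/288)$.
\end{proof}

\subsection{An Example on the Error Exponent}\label{s:example}

The correction in Remark~\ref{r:constant} is necessary for every estimator, and not only for ours.

\begin{example}\label{ex:constant}
Let $d=r=1$, $\A=\{-1,1\}$ and $V=\{1,\dots,n\}$. Let $P_0$ be the uniform distribution, a field on the empty graph. Let $P_1(\sigma)=2^{-n}(1+\sigma_1\sigma_2/4)$, a field on the graph whose only edge is $\{1,2\}$.

Both satisfy the hypothesis of Theorem~\ref{t:main} with $\eps=\delta=1/5$. Under $P_0$ no candidate is incomplete. Under $P_1$ only the vertices $1$ and $2$ have incomplete candidates. Taking $W$ to consist of the other endpoint gives a test with $p(x),p(y)\geq1/4$ and $p_v(1|x)-p_v(1|y)=5/8-3/8=1/4$.

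Let $e_0,e_1$ be the error probabilities of an estimator under the two models. Since $P_1\geq\frac34P_0$ pointwise, the estimator returns the empty graph under $P_1$ with probability at least $(3/4)^k(1-e_0)$. Hence $e_0+e_1\geq(3/4)^k$. Put $C_0=243/(2\eps^2\delta^4)$. The least $k$ allowed by \eqref{e:printed} is at most $(C_0+C_1)\log n+1$, and for this $k$,
\[
e_0+e_1\geq\tfrac34\,n^{-(C_0+C_1)\log(4/3)}.
\]
As $\log(4/3)<1/2$, this is not $O(n^{-C_1})$ when $C_1\geq C_0$.
\end{example}

\end{document}
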